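# The exact complexity of GT-SARAH over networks with normal weight matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** GT-SARAH is a decentralized method for minimizing an average of $N=nm$ smooth non-convex costs stored on $n$ nodes. Xin, Khan, and Kar bounded its gradient complexity by $O(\max\{N^{1/2},\,n\delta^{-2},\,(nN)^{1/3}\delta^{-1}\}K)$. Here $\delta$ is the spectral gap of the doubly stochastic weight matrix, $K=\Delta/\epsilon^2$, and $\Delta$ measures the initial suboptimality and local gradients. We determine how far this bound can be improved. Let the weight matrix be normal, for example symmetric or circulant, let $n,m\ge2$, and let $K\ge C\delta^{-2}$ for a universal constant $C$. With the best constant step-size, minibatch size, and inner-loop length, the worst-case gradient complexity in the original accuracy criterion is
$$\Theta\big(N+\max\{N^{1/2},\,na,\,(nNb)^{1/3}\}K\big),\qquad a=\max_{\mu}\frac{|1-\mu|}{(1-|\mu|)^2},\quad b=\max_{\mu}\frac{|1-\mu|^2}{(1-|\mu|)^3},$$
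where $\mu$ ranges over the eigenvalues other than $1$. We also determine the trade-off between computation and communication. The original bound is tight in the worst case, but lazy weights improve it polynomially. Its topology-independent regime $n=O(N^{1/2}\delta^3)$ widens to $n=O(N^{1/2}\delta^2)$ for lazy directed weights and to $n=O(N^{1/2}\delta)$ for lazy symmetric weights. All three exponents are sharp. The lower bounds are specific to GT-SARAH and use three-dimensional instances.

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^p}F(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x):=\frac1m\sum_{j=1}^mf_{i,j}(x),\tag{1.1}$$
in which node $i$ of a directed network holds the smooth, possibly non-convex costs $f_{i,1},\dots,f_{i,m}$. The nodes communicate through a doubly stochastic matrix $W$. We write $N=nm$, $J=\frac1n\mathbf 1\mathbf 1^\top$, $\lambda=\|W-J\|$, and $\delta=1-\lambda$.

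GT-SARAH [15] combines the SARAH gradient estimator [3, 9] with gradient tracking and uses one communication round per iteration. Let $L$ be the smoothness constant and $\bar x^0$ the common starting point. Suppose that
$$L\big(F(\bar x^0)-\inf F\big)+\frac1n\sum_{i=1}^n\|\nabla f_i(\bar x^0)\|^2\le\Delta,\tag{1.2}$$
and put $K=\Delta/\epsilon^2$. By [15], GT-SARAH with minibatch size $B$ reaches accuracy $\epsilon$ with $O(N+\mathcal H_B)$ component gradient computations, where
$$\mathcal H_B=\max\Big\{N^{1/2},\ \frac{nB}{\delta^2},\ \frac{(nNB)^{1/3}}{\delta}\Big\}K.\tag{1.3}$$
The number of rounds is smaller by a factor of order $nB$. We display the cost $N$ of the first batch gradient, which [15] leaves out.

### 1.1. Open issues with GT-SARAH

The first term of (1.3) is necessary for every algorithm [10]. The other two raise three questions.

(i) The cube-root term confines the topology-independent rate to the big-data regime $n=O(N^{1/2}\delta^3)$. In [15] it arises from a bound on the initial transient. Does it reflect the behavior of the method?

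(ii) According to (1.3), no minibatch size is best for both computation and communication in that regime. Can another tuning avoid this trade-off?

(iii) The bound depends on $W$ only through $\delta$. Which properties of $W$ actually determine the complexity?

### 1.2. Main contributions

The complexity lower bounds in (i)–(iii) cover all constant tunings and assume $n,m\ge2$ and $K\ge C\delta^{-2}$.

(i) For every normal $W$, we show that the attainable pairs of gradient computations $\mathcal H$ and rounds $\mathcal R$ are described, up to universal constants, by
$$\mathcal R\ge aK,\qquad \mathcal H\ge\max\{N,\ n\mathcal R,\ N^{1/2}K\},\qquad \mathcal H^2\mathcal R\ge NbK^3 .$$
Necessity also holds for non-normal $W$.

(ii) If $-\lambda$ is an eigenvalue of $W$, these inequalities reproduce (1.3). Hence the three terms, the big-data regime, and the trade-off of [15] are all tight.

(iii) Replacing any $W$ by $(I+W)/2$ improves the guarantee polynomially in $1/\delta$, with no other change to the method. The improved bounds are also tight; see Table 1.

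(iv) For normal $W$, small $\epsilon$, and parameters in the range where we prove convergence, the delay behind the cube-root term persists if one selects the best iteration. During the first inner loop the method can climb to a cost of order $\Delta/(L\delta)$ above its starting value.

**Table 1.** The gradient complexity of tuned GT-SARAH is $O(N+\text{coefficient}\cdot K)$. "Lazy" means that all diagonal weights are at least $1/2$. The upper bound in the first row is from [15].

| Weights | Coefficient | Big-data regime | Tight for |
|---|---|---|---|
| General | $\max\{N^{1/2},n\delta^{-2},(nN)^{1/3}\delta^{-1}\}$ | $n=O(N^{1/2}\delta^3)$ | every $W$ with eigenvalue $-\lambda$ |
| Lazy | $\max\{N^{1/2},n\delta^{-3/2},(nN)^{1/3}\delta^{-2/3}\}$ | $n=O(N^{1/2}\delta^2)$ | directed rings |
| Lazy and symmetric | $\max\{N^{1/2},n\delta^{-1}\}$ | $n=O(N^{1/2}\delta)$ | every such $W$ |

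### 1.3. Related work

D-GET [11] also combines SARAH with gradient tracking. DESTRESS [6] and DEAREST [7] run several accelerated gossip rounds per iteration. On undirected networks, DEAREST needs $O(N+N^{1/2}K)$ gradient computations and essentially $O(\delta^{-1/2}K)$ rounds. We do not improve these multi-round bounds; our results show what GT-SARAH loses by mixing only once. Peng, Tang, and Jia [10] proved that the order $N+N^{1/2}K$ is optimal even when every component is $L$-smooth.

The closest work concerns gradient tracking without variance reduction. For symmetric weights, Koloskova, Lin, and Stich [4] separated the roles of the two ends of the spectrum. They obtained a nearly linear dependence on $1/\delta$ when the eigenvalues stay away from $-1$; see also [2]. The benefit of lazy symmetric weights is therefore known in that setting. Alghunaim, Cai, and Sayed [1] give eigenvalue-wise upper bounds, with accompanying lower bounds, in which the weight of the gradient noise grows like $(1+\mu)^{-3}$ near $-1$. The same power appears in our $b$. Tian, Chai, and Xu [13] derive exact worst-case rates for strongly convex costs.

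Small-gain and frequency-domain arguments are established tools for such methods [5, 8, 12]. Our descent and variance estimates follow [3, 15]. To our knowledge, the network-dependent lower bounds for GT-SARAH, the matching upper bounds, and the sharp non-convex step-size threshold for every normal matrix are new.

### 1.4. Paper outline and notation

Section 2 recalls the algorithm and defines the network quantities. Section 3 states the results and Section 4 proves them, with details in the appendices. Section 5 gives examples and Section 6 concludes.

Bold letters stack one vector per node, and $n\times n$ matrices act on the node index. For a stacked vector $\mathbf x$, we write $\bar x$ for the average of its blocks and $\|\mathbf x\|_n^2=\|\mathbf x\|^2/n$. The vector $\nabla\mathbf f(\mathbf x)$ has blocks $\nabla f_i(x_i)$. The letters $c,C$ denote positive universal constants that may change between occurrences.

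## 2. GT-SARAH as a linear filter

### 2.1. The algorithm

The parameters are a step-size $\alpha>0$ and positive integers $q$, $B$, and $S$. We number the iterations consecutively and call $k$ a *restart* if $q+1$ divides $k$. At a restart, $v_i^k=\nabla f_i(x_i^k)$. Otherwise
$$v_i^k=v_i^{k-1}+\frac1B\sum_{l=1}^B\Big(\nabla f_{i,\tau_{i,l}^k}(x_i^k)-\nabla f_{i,\tau_{i,l}^k}(x_i^{k-1})\Big).$$
Starting from $x_i^0=\bar x^0$ and $\mathbf y^0=\mathbf v^{-1}=0$, the method performs
$$\mathbf y^{k+1}=W\mathbf y^k+\mathbf v^k-\mathbf v^{k-1},\qquad \mathbf x^{k+1}=W\mathbf x^k-\alpha\mathbf y^{k+1}.\tag{2.1}$$
A run of $S$ outer loops uses $\mathcal R=S(q+1)$ rounds and $\mathcal H=Sn(m+2qB)$ gradient computations. We put $\theta=q/(nB)$.

### 2.2. Two network quantities

Let $P_k=kW^{k-1}(I-J)$ for $k\ge1$, let $P_k=0$ for $k\le0$, and let $D_k=P_k-P_{k-1}$. Write $\mathbf u^k=(I-J)\mathbf x^k$ for the disagreement. Unrolling (2.1) gives
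$$\bar x^{k+1}=\bar x^k-\alpha\bar v^k,\qquad \mathbf u^k=-\alpha\sum_{j\ge0}P_{k-j}(\mathbf v^j-\mathbf v^{j-1}).\tag{2.2}$$
The increments of $\mathbf u^k$ are thus produced by the filter $(D_k)$, whose transfer function is
$$T(z)=\sum_kD_kz^{-k}=(z-1)\big(zI-(W-J)\big)^{-2}(I-J).$$
We measure its peak gain and the energy of its impulse response by
$$\bar a=\max\Big\{\frac1\delta,\ \max_{|z|=1}\|T(z)\|\Big\},\qquad \bar b=\max_{\|\mathbf r\|=1}\sum_k\|D_k\mathbf r\|^2 .$$
For an eigenvalue $\mu\ne1$ of $W$, let $d_\mu=1-|\mu|$ and $\omega_\mu=|1-\mu|$. The spectral counterparts of $\bar a$ and $\bar b$ are
$$a=\max_{\mu\ne1}\frac{\omega_\mu}{d_\mu^2},\qquad b=\max_{\mu\ne1}\frac{\omega_\mu^2}{d_\mu^3}.$$
Since $\delta\le d_\mu\le\omega_\mu\le2$ and $d_\mu\le1$, we have $1\le1/d_\mu\le a\le b\le a^2$.

The gain limits the step-size. The energy matters because differences among the initial local gradients make the nodes oscillate. SARAH converts this motion into estimation error and keeps the error until the next restart, long after the oscillation has died out.

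## 3. Main results

### 3.1. Assumptions

We use the assumptions of [15] throughout, and take $n,m\ge2$.

**Assumption 1.** For every $i$ and all $x,y$, we have $\frac1m\sum_j\|\nabla f_{i,j}(x)-\nabla f_{i,j}(y)\|^2\le L^2\|x-y\|^2$.

**Assumption 2.** The indices $\tau_{i,l}^k$ are independent and uniform on $\{1,\dots,m\}$.

**Assumption 3.** The matrix $W$ is nonnegative, primitive, and doubly stochastic, with positive diagonal. In particular, $\lambda<1$.

An *instance* is a problem (1.1), in any dimension, that satisfies Assumption 1 and (1.2). In all our hard instances every $f_{i,j}$ is $L$-smooth and $p\le3$. Define
$$G_k=\frac1n\sum_{i=1}^n\Big(\|\nabla F(x_i^k)\|^2+L^2\|x_i^k-\bar x^k\|^2\Big).$$

### 3.2. The admissible step-sizes

**Theorem 3.1.** *(i) If*
$$\alpha L\le\min\Big\{\frac1{8\bar a},\ \frac1{4\sqrt\theta}\Big\},\tag{3.1}$$
*then on every instance*
$$\sum_{k=0}^\infty\mathbb E[G_k]\le\Delta\Big(\frac5{\alpha L}+16\alpha^2L^2\theta\,\bar b\Big).$$
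*In particular, $G_k\to0$ almost surely and in mean.*

*(ii) If $\alpha L\ge60/a$, then there is an instance with $f_{i,j}=f_i$ on which $\frac1R\sum_{k<R}G_k\ge\delta^2\Delta/144$ for every $R\ge1$.*

When $f_{i,j}=f_i$, the method is deterministic gradient tracking. For normal $W$, Lemma 4.1 gives $\bar a\le2a$. Taking $q=B=1$, we conclude that the step-size threshold of non-convex gradient tracking is $\Theta(1/(aL))$ for every normal weight matrix.

### 3.3. Complexities of GT-SARAH

We use the accuracy criterion of [15].

**Definition 3.2.** A tuning $(\alpha,q,B,S)$ is *$\epsilon$-accurate* if $\frac1{\mathcal R}\sum_{k<\mathcal R}\mathbb E[G_k]\le\epsilon^2$ on every instance. The tuning may depend on $n,m,W,L,\Delta$, and $\epsilon$.

**Theorem 3.3.** *(i) Let $K\ge1$, and let $H,R$ satisfy*
$$R\ge\bar aK,\qquad H\ge\max\{N,\ nR,\ N^{1/2}K\},\qquad H^2R\ge N\bar bK^3 .$$
*Then some $\epsilon$-accurate tuning has $\mathcal H\le306H$ and $\mathcal R\le51R$.*

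*(ii) Let $K\ge C\delta^{-2}$. Then every $\epsilon$-accurate tuning satisfies*
$$\mathcal R\ge caK,\qquad \mathcal H\ge\max\{N,\ n\mathcal R,\ cN^{1/2}K\},\qquad \mathcal H^2\mathcal R\ge cNbK^3 .$$

For normal $W$ we also have $\bar b\le4b$, so the two parts match.

**Corollary 3.4.** *If $W$ is normal and $K\ge C\delta^{-2}$, then the smallest $\mathcal H$ over $\epsilon$-accurate tunings is*
$$\Theta\big(N+\max\{N^{1/2},\ na,\ (nNb)^{1/3}\}K\big).$$

Definition 3.2 averages over the whole run, so one might hope to remove the dependence on $b$ by discarding early iterations. The next theorem rules this out in the range (3.1).

**Theorem 3.5.** *Let $W$ be normal, let (3.1) hold, and let $K\ge\max\{10,\,32\alpha L(q+1)\}$. Put $\Gamma=(\alpha L)^3\theta b$. There is an instance on which, with probability at least $1/20$,*
$$\|\nabla F(\bar x^k)\|\ge2\epsilon\quad\text{and}\quad G_k\ge2\epsilon^2\qquad\text{for all }k\le cK\Big(\frac1{\alpha L}+\alpha^2L^2\theta b\Big).$$
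*If $\Gamma\ge C$, then on the same event $F(\bar x^{q+1})-F(\bar x^0)\ge c\Gamma\Delta/L$.*

This matches Theorem 3.1(i) for each such choice of parameters. If $-\lambda$ is an eigenvalue and both limits in (3.1) are met up to constants, then $\Gamma=\Theta(1/\delta)$.

#### 3.3.1. Two regimes of practical significance

Let $W$ be normal and $K\ge\max\{C\delta^{-2},N^{1/2}\}$.

- **Big-data regime: $nb=O(N^{1/2})$.** This is exactly the range in which $\mathcal H=O(N^{1/2}K)$ is attainable. The fewest rounds compatible with that gradient cost are $\Theta(bK)$. The fewest rounds overall are $\Theta(aK)$, and reaching them costs $\Theta((Nb/a)^{1/2}K)$ gradient computations. The ratio $b/a$ therefore measures the trade-off, which disappears for lazy symmetric weights.

- **Large-scale network regime: $n=\Omega((Nb/a^3)^{1/2})$.** Here the term $na$ dominates. A single tuning attains both optimal values, $\mathcal H=\Theta(naK)$ and $\mathcal R=\Theta(aK)$.

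Between these regimes the cube-root term determines the complexity.

## 4. Analysis

We replace $f_{i,j},\alpha,\Delta,\epsilon$ by $f_{i,j}/L,\ \alpha L,\ \Delta/L^2,\ \epsilon/L$ and translate the variable. From now on, $L=1$ and $\bar x^0=0$.

### 4.1. Auxiliary relationships

Let $\mathbf e^k=\mathbf v^k-\nabla\mathbf f(\mathbf x^k)$. Put $\boldsymbol\eta^k=0$ at restarts and $\boldsymbol\eta^k=\mathbf e^k-\mathbf e^{k-1}$ otherwise. Let $j^+$ be the first restart after $j$. Given the past, the blocks of $\boldsymbol\eta^k$ are independent, and each is an average of $B$ independent centered terms. Hence the $\boldsymbol\eta^k$ are martingale differences, and
$$\mathbf e^k=\sum_{j:\ j\le k<j^+}\boldsymbol\eta^j,\qquad n\,\mathbb E\|\bar\eta^k\|^2=\mathbb E\|\boldsymbol\eta^k\|_n^2\le\frac1B\mathbb E\|\mathbf x^k-\mathbf x^{k-1}\|_n^2.\tag{4.1}$$

An eigenvector of $W$ with eigenvalue $\mu\ne1$ has zero sum. The matrix $D_k$ multiplies it by $D_k(\mu)=k\mu^{k-1}-(k-1)\mu^{k-2}$, where $D_1(\mu)=1$.

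**Lemma 4.1.** *(i) For every $W$, we have $\bar a\le2\delta^{-2}$ and $\bar b\le\min\{\bar a^2,4\delta^{-3}\}$.*

*(ii) If $W$ is lazy, then $\bar a\le3\delta^{-3/2}$ and $\bar b\le9\delta^{-2}$.*

*(iii) For every eigenvalue $\mu\ne1$, with $d=d_\mu$ and $\omega=\omega_\mu$,*
$$\frac{\omega^2}{256d^3}\le\sum_{k=1}^{\lceil1/d\rceil}|D_k(\mu)|^2\le\sum_{k\ge1}|D_k(\mu)|^2\le\frac{4\omega^2}{d^3},\qquad\sum_{k\ge1}k|D_k(\mu)|^2\le\frac{C\omega^2}{d^4}.$$

*(iv) If $W$ is normal, then $\bar a\le2a$ and $b/256\le\bar b\le4b$.*

*Proof.* See Appendix A. ∎

The upper bound rests on four sums:
$$V=\sum_{k\ge0}\mathbb E\|\bar v^k\|^2,\quad X=\sum_{k\ge1}\mathbb E\|\mathbf x^k-\mathbf x^{k-1}\|_n^2,\quad U=\sum_{k\ge0}\mathbb E\|\mathbf u^k\|_n^2,\quad Q=\sum_{k\ge0}\mathbb E\|\nabla F(\bar x^k)\|^2 .$$
We bound the motion $X$ separately from the disagreement $U$, because slowly varying disagreement creates little estimation error.

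**Lemma 4.2.** *Under (3.1),*
$$X\le2\alpha^2V+4\alpha^2\bar b\Delta,\qquad U\le\frac{\Delta}{80\alpha}+\frac V{100},\qquad Q+\frac V2\le\Delta\Big(\frac2\alpha+8\alpha^2\theta\bar b\Big).$$

*Proof.* See Appendix B. ∎

The next lemma supplies an undamped oscillation when the step-size is too large.

**Lemma 4.3.** *Let $|\mu|<1$, $d=1-|\mu|$, and $\omega=|1-\mu|$. There is a real $\gamma$ with $|\gamma|\le60d^2/\omega$ such that the roots of $(z-\mu)^2+\gamma(z-1)$ satisfy $|z_2|\le|z_1|=1$ and $d\le|z_1-z_2|\le76d$.*

*Proof.* See Appendix C. ∎

A quadratic instance handles all remaining step-sizes.

**Lemma 4.4.** *If $\alpha<60/a$ and $K\ge C$, then every $\epsilon$-accurate tuning satisfies*
$$\mathcal R\ge cK\Big(\frac1\alpha+\alpha\theta+\alpha^2\theta b\Big).$$

*Proof.* See Appendix D. ∎

### 4.2. Proofs of the main theorems

**Proof of Theorem 3.1.** (i) Smoothness gives $G_k\le2\|\nabla F(\bar x^k)\|^2+3\|\mathbf u^k\|_n^2$. By Lemma 4.2,
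$$\sum_k\mathbb E[G_k]\le2Q+3U\le2Q+V+\Delta/\alpha\le\Delta\big(5/\alpha+16\alpha^2\theta\bar b\big).$$
In particular, $\sum_kG_k$ is almost surely finite.

(ii) Let $\mu$ attain $a$, write $d=d_\mu$ and $\omega=\omega_\mu$, and take a complex eigenvector $\mathbf r$ with $\|\mathbf r\|_n=1$. Take $\gamma,z_1,z_2$ from Lemma 4.3, so that $|\gamma|\le\alpha$. Set
$$\varpi=|z_1-z_2|,\qquad A=\frac{\sqrt\Delta}2\min\Big\{1,\frac\varpi{2\alpha}\Big\},\qquad\rho=\frac{2\alpha A}\varpi\le\frac{\sqrt\Delta}2 .$$
For $t\ge0$, define a function on $\mathbb C\cong\mathbb R^2$ by $\phi_t(w)=\int_0^{|w|}\min\{y,(2t-y)_+\}\,dy$. It is $1$-smooth, takes values in $[0,t^2]$, and has gradient $w$ when $|w|\le t$. For $(w,s)\in\mathbb C\times\mathbb R$, let
$$f_{i,j}(w,s)=\frac\gamma\alpha\,\phi_{\rho|r_i|}(w)+A\,\mathrm{Re}(r_i^*w)+\frac{s^2}2+\sqrt{\Delta/3}\;s .$$
These costs are $1$-smooth. Since $\sum_ir_i=0$, the left side of (1.2) is at most $\rho^2+A^2+\Delta/2\le\Delta$.

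The estimators are exact, and $w$ evolves independently of $s$. Eliminating $\mathbf y$ from (2.1) gives $\mathbf x^1=-\alpha\mathbf v^0$ and
$$\mathbf x^{k+1}-2W\mathbf x^k+W^2\mathbf x^{k-1}=-\alpha(\mathbf v^k-\mathbf v^{k-1}).$$
As long as $|w_i^k|\le\rho|r_i|$ for all $i$, this recursion is linear in $w$, with solution
$$\mathbf w^k=-\alpha A\,\frac{z_1^k-z_2^k}{z_1-z_2}\,\mathbf r .$$
This solution satisfies $|w_i^k|\le\rho|r_i|$, so by induction it is valid for all $k$.

Put $\beta=z_2/z_1$, so that $|1-\beta|=\varpi\ge d$. For $R\ge4/d$,
$$\frac1R\sum_{k<R}|1-\beta^k|^2\ge\Big|1-\frac1R\sum_{k<R}\beta^k\Big|^2\ge\Big(1-\frac2{R\varpi}\Big)^2\ge\frac14 .$$
The average of $G_k$ is therefore at least
$$\frac{\alpha^2A^2}{4\varpi^2}=\frac\Delta{16}\min\Big\{\frac{\alpha^2}{\varpi^2},\frac14\Big\}\ge\frac{\delta^2\Delta}{144},$$
because $\alpha/\varpi\ge60d/(76\omega)\ge\delta/3$. For $R<4/d$, the term $G_0=\Delta/3$ alone gives an average of at least $\delta\Delta/12$. ∎

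**Proof of Theorem 3.3.** (i) Choose
$$\alpha=\frac K{8R},\qquad B=\min\Big\{m,\Big\lceil\frac H{nR}\Big\rceil\Big\},\qquad q=\Big\lceil\frac mB\Big\rceil,\qquad S=\Big\lceil\frac{48R}{q+1}\Big\rceil .$$
Then $\alpha\le1/(8\bar a)$. If $B<m$, then $\theta\le2m/(nB^2)\le2NR^2/H^2$, so $\alpha^2\theta\le1/32$ and $\alpha^3\theta\bar b\le1/256$. If $B=m$, the same two bounds follow from $\theta\le1$ and $\bar b\le\bar a^2$.

Theorem 3.1(i) now gives $\sum_k\mathbb E[G_k]\le6\Delta/\alpha=48R\epsilon^2$, so the tuning is $\epsilon$-accurate. Since $H\ge N$ and $R\ge1$, we have $q+1\le3m/B\le3R$. Thus $\mathcal R\le51R$. Finally, $m\le qB$ and $B\le2H/(nR)$ give $\mathcal H\le3nB\mathcal R\le306H$.

(ii) For $K>144\delta^{-2}$, Theorem 3.1(ii) forces $\alpha<60/a$. Lemma 4.4 then gives $\mathcal R\ge caK$ and $\alpha\ge cK/\mathcal R$.

The definitions of the costs give $\mathcal H\ge N$, $\mathcal H\ge nB\mathcal R$, and $\mathcal H\ge N\mathcal R/(2q)$. Multiplying the last two yields $\theta\ge N\mathcal R^2/(2\mathcal H^2)$. We substitute the lower bounds on $\alpha$ and $\theta$ into the last two terms of Lemma 4.4:
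$$\mathcal R\ge cK\Big(\frac K{\mathcal R}+\frac{bK^2}{\mathcal R^2}\Big)\frac{N\mathcal R^2}{\mathcal H^2}.$$
Hence $\mathcal H^2\ge cNK^2$ and $\mathcal H^2\mathcal R\ge cNbK^3$. ∎

**Proof of Corollary 3.4.** For the lower bound, insert $\mathcal R\le\mathcal H/n$ into Theorem 3.3(ii). For the upper bound, apply part (i) with $H=N+\max\{N^{1/2},n\bar a,(nN\bar b)^{1/3}\}K$ and $R=H/n$, and use Lemma 4.1(iv). ∎

The same choice, with Lemma 4.1(i) and (ii), gives the first two upper bounds of Table 1 without normality. Theorem 3.5 is proved in Appendix E.

## 5. Examples

In this section $K\ge C\delta^{-2}$.

**Every size and every gap.** Let $\Pi$ be the matrix of a transposition and $W=(1-\lambda)J+\lambda\Pi$. This matrix is symmetric, satisfies Assumption 3, has $\|W-J\|=\lambda$, and has the eigenvalue $-\lambda$. Any matrix with that eigenvalue has $a\ge\delta^{-2}$ and $b\ge\delta^{-3}$. Writing $\mathcal H=nB'\mathcal R$ in Theorem 3.3(ii) then gives $\mathcal H\ge c\mathcal H_{B'}$. Thus the trade-off (1.3) is tight for all $n,m\ge2$ and all $\lambda$.

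**Lazy symmetric weights.** All eigenvalues lie in $[0,1]$, so $a=b=1/\delta$. The last constraint of Theorem 3.3 follows from the others. One tuning attains both optimal values,
$$\mathcal H=\Theta\big(N+(N^{1/2}+n/\delta)K\big),\qquad\mathcal R=\Theta(K/\delta).$$

**Weights chosen for fast averaging.** Consider a connected $g$-regular bipartite graph with Laplacian $\mathcal L$ and smallest nonzero Laplacian eigenvalue $\nu$. Among constant edge weights, the gap is maximized by $W=I-2\mathcal L/(\nu+2g)$ [14]. This matrix has positive diagonal and the eigenvalue $-\lambda$, so it is a worst case for GT-SARAH. On an even ring it gives the topology-independent rate only when $m=\Omega(n^{13})$. Passing to $(I+W)/2$ halves the gap, yet lowers this threshold to $m=\Omega(n^5)$.

**The directed ring.** Give weight $1/2$ to each node and to its predecessor. The eigenvalues are $\mu_j=(1+e^{2\pi\mathrm ij/n})/2$. For $1\le j\le n/2$, they satisfy $d_{\mu_j}=\Theta(j^2/n^2)$ and $\omega_{\mu_j}=\Theta(j/n)$. Hence $\delta=\Theta(n^{-2})$, $a=\Theta(\delta^{-3/2})$, and $b=\Theta(\delta^{-2})$, which shows that the second row of Table 1 is tight. The gradient complexity is
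$$\Theta\big(N+\max\{N^{1/2},\ n^4,\ n^2m^{1/3}\}K\big).$$

## 6. Conclusions

For normal weight matrices and small $\epsilon$, two spectral quantities determine the worst-case costs of GT-SARAH. The bounds of [15] cannot be improved in terms of the spectral gap alone, but lazy weights improve them polynomially. Our lower bounds concern constant parameters and the initialization prescribed in [15]. For a general non-normal matrix, the upper and lower bounds involve different quantities, and the exact complexity remains open.

## Appendix A. Proof of Lemma 4.1

(i) Since $\|P_k\|\le k\lambda^{k-1}$,
$$\sum_k\|P_k\|\le\delta^{-2},\qquad\sum_k\|P_k\|^2\le\frac{1+\lambda^2}{(1-\lambda^2)^3}\le\delta^{-3}.\tag{A.1}$$
This gives $\bar a\le2\delta^{-2}$ and $\bar b\le4\delta^{-3}$. Parseval's identity gives $\bar b\le\bar a^2$.

(ii) The matrix $2W-I$ is doubly stochastic, so its norm is at most $1$. Let $\mathbf r\perp\mathbf 1$ be a complex unit vector and put $t=1-\|W\mathbf r\|\ge\delta$. The parallelogram law gives
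$$\|(I-W)\mathbf r\|^2\le1-\|W\mathbf r\|^2\le2t.$$
For $|z|=1$ we have $\|(zI-W)\mathbf r\|\ge t$, and therefore
$$|z-1|\le\|(zI-W)\mathbf r\|+\sqrt{2t}\le3\delta^{-1/2}\|(zI-W)\mathbf r\|.$$
On $\mathbf 1^\perp$, it follows that $\|(z-1)(zI-W)^{-1}\|\le3\delta^{-1/2}$ and $\|(zI-W)^{-1}\|\le1/\delta$. Thus $\bar a\le3\delta^{-3/2}$. Parseval's identity also gives
$$\sum_k\|D_k\mathbf r\|^2\le9\delta^{-1}\sum_{k\ge0}\|W^k\mathbf r\|^2\le9\delta^{-2}.$$

(iii) The upper bounds follow by summation from $|D_k(\mu)|\le|\mu|^{k-1}+(k-1)\omega|\mu|^{k-2}$ and $\omega\ge d$. If $d>1/2$, the term $D_1(\mu)=1$ gives the lower bound. Otherwise put $k_0=\lceil1/d\rceil\ge2$. We have $D_k(\mu)=\mu^{k-2}(1-k(1-\mu))$, and $|\mu|^{k-2}\ge1/4$ for $k\le k_0$. A second moment is at least the variance, so
$$\sum_{k=1}^{k_0}|1-k(1-\mu)|^2\ge\omega^2\,\frac{k_0(k_0^2-1)}{12}\ge\frac{\omega^2}{16d^3}.$$

(iv) Diagonalize $W$ unitarily. For $|z|=1$,
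$$\frac{|z-1|}{|z-\mu|^2}\le\frac1{d_\mu}+\frac{\omega_\mu}{d_\mu^2}\le2a.$$
Also $1/\delta=\max_{\mu\ne1}1/d_\mu\le a$. The bounds on $\bar b$ follow from (iii). ∎

## Appendix B. Proof of Lemma 4.2

We truncate all four sums to $k<R$, which makes them finite, and let $R\to\infty$ at the end. Put $\zeta^2=\|\mathbf v^0\|_n^2\le\Delta$. By Parseval's identity and (A.1), convolution with $(D_k)$ has $\ell^2$ norm at most $\bar a$, and convolution with $(P_k)$ has norm at most $\delta^{-2}$. Both filters are causal, so these bounds apply to the truncated sums.

**Step 1: motion.** Away from restarts, Assumption 1 gives $\mathbb E\|\mathbf v^k-\mathbf v^{k-1}\|_n^2\le\mathbb E\|\mathbf x^k-\mathbf x^{k-1}\|_n^2$. At a restart $k\ge1$,
$$\|\mathbf v^k-\mathbf v^{k-1}\|_n^2\le2\|\mathbf x^k-\mathbf x^{k-1}\|_n^2+2\|\mathbf e^{k-1}\|_n^2.$$
With (4.1), this yields $\sum_{k\ge1}\mathbb E\|\mathbf v^k-\mathbf v^{k-1}\|_n^2\le3X$.

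Next, $\|\mathbf x^k-\mathbf x^{k-1}\|_n^2=\alpha^2\|\bar v^{k-1}\|^2+\|\mathbf u^k-\mathbf u^{k-1}\|_n^2$. We take differences in (2.2) and separate the term $j=0$:
$$X\le\alpha^2V+2\alpha^2\bar b\zeta^2+6\alpha^2\bar a^2X .$$
Since $\alpha\bar a\le1/8$ and $\bar b\le\bar a^2$,
$$X\le2\alpha^2V+4\alpha^2\bar b\zeta^2\le2\alpha^2V+\zeta^2/16.\tag{B.1}$$

**Step 2: disagreement.** Write $\mathbf v^k=\mathbf g^k+\mathbf h^k+\mathbf e^k$, where $\mathbf g^k=\nabla\mathbf f(J\mathbf x^k)$ and $\mathbf h^k=\nabla\mathbf f(\mathbf x^k)-\mathbf g^k$. Smoothness gives $\|\mathbf h^k\|_n\le\|\mathbf u^k\|_n$ and $\|\mathbf g^k-\mathbf g^{k-1}\|_n\le\alpha\|\bar v^{k-1}\|$. By (2.2), (4.1), and summation by parts,
$$-\frac{\mathbf u^k}\alpha=P_k\mathbf g^0+\sum_{j\ge1}P_{k-j}(\mathbf g^j-\mathbf g^{j-1})+\sum_{j\ge0}D_{k-j}\mathbf h^j+\sum_{j\ge1}(P_{k-j}-P_{k-j^+})\boldsymbol\eta^j .$$
The terms of the last sum are uncorrelated. Using (A.1) and (4.1), we obtain
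$$U\le4\alpha^2\big(\delta^{-3}\zeta^2+\delta^{-4}\alpha^2V+\bar a^2U+4\delta^{-3}X\big).$$
With (B.1), this gives $\frac{15}{16}U\le5\alpha^2\delta^{-3}\zeta^2+36\alpha^4\delta^{-4}V$. Since $\alpha\le\delta/8$,
$$U\le\frac{\zeta^2}{80\alpha}+\frac V{100}.\tag{B.2}$$

**Step 3: descent.** Smoothness of $F$ gives
$$F(\bar x^{k+1})\le F(\bar x^k)-\frac\alpha2\|\nabla F(\bar x^k)\|^2-\frac{\alpha(1-\alpha)}2\|\bar v^k\|^2+\frac\alpha2\|\bar v^k-\nabla F(\bar x^k)\|^2 .$$
The last squared norm is at most $2\|\mathbf u^k\|_n^2+2\|\bar e^k\|^2$. By (4.1), $\sum_k\mathbb E\|\bar e^k\|^2\le\theta X$. Summing over $k$ gives
$$Q+\tfrac78V\le\tfrac2\alpha\big(F(0)-\inf F\big)+2U+2\theta X .$$
By (B.1) and $\alpha^2\theta\le1/16$, we have $2\theta X\le V/4+8\alpha^2\theta\bar b\zeta^2$. Inserting this and (B.2) completes the proof. ∎

## Appendix C. Proof of Lemma 4.3

The roots are $\mu-\gamma/2\pm\sqrt{\gamma^2/4+\gamma(1-\mu)}$, and their product is $\mu^2-\gamma$. We first find a real $\gamma$ with $|\gamma|\le60d^2/\omega$ for which some root has modulus greater than $1$.

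If $\omega^2\le20d^2$, take $\gamma=-3\omega$. Then $\mathrm{Re}(\mu^2-\gamma)\ge1-2\omega+3\omega>1$, as required.

If $\omega^2>20d^2$, put $\gamma_0=8d^2/\omega$. Suppose that for both $\gamma=\pm\gamma_0$ all roots lie in the closed unit disc. Choose a unit complex number $\upsilon$ with $\upsilon\mu=|\mu|$, and let $Y_\pm=\upsilon^2(\gamma_0^2/4\pm\gamma_0(1-\mu))$. Every root $z$ has $\mathrm{Re}(\upsilon z)\le1$, so $|\mathrm{Re}\sqrt{Y_\pm}|\le d+\gamma_0/2$. Using $(\mathrm{Re}\sqrt Y)^2=(|Y|+\mathrm{Re}\,Y)/2$ and adding the two cases, we get
$$\gamma_0\omega-\frac{\gamma_0^2}4=\frac{|Y_+-Y_-|-|Y_++Y_-|}2\le2\Big(d+\frac{\gamma_0}2\Big)^2\le4d^2+\gamma_0^2 .$$
This implies $\omega^2\le20d^2$, a contradiction.

The largest root modulus is continuous in $\gamma$ and equals $|\mu|<1$ at $\gamma=0$. Hence it equals $1$ for some $\gamma$ with $|\gamma|\le60d^2/\omega\le60d$. For this $\gamma$,
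$$|z_1-z_2|\le|\gamma|+2\sqrt{|\gamma|\omega}\le76d.$$

For the lower bound, put $t=z_1-\mu$, so that $|t|\ge d$. The number $1$ is not a root, so $\gamma=-t^2/(z_1-1)$ and
$$z_1-z_2=2t+\gamma=\frac{t\,(2(z_1-1)-t)}{z_1-1}.$$
If $|t|\le|z_1-1|$, the modulus of this expression is at least $|t|\ge d$. Otherwise it is at least $|2(z_1-1)-t|=|z_1+\mu-2|\ge d$. ∎

## Appendix D. Proof of Lemma 4.4

Choose $\sigma_1,\dots,\sigma_m\in\{0,\pm1\}$ with zero sum and at most one zero. Then $\frac1m\sum_j\sigma_j^2\ge2/3$. Put $\nu=1/240$ and $k_1=\lceil1/(\alpha\nu)\rceil$, and let $\mu$ attain $b$. Since $\alpha<60/a\le60d_\mu$, we have $\alpha\nu<1/4$ and $k_1\ge\lceil1/d_\mu\rceil$.

By Lemma 4.1(iii), the real or the imaginary part of an eigenvector for $\mu$ can be rescaled to a real vector $\mathbf r\perp\mathbf 1$ with
$$\|\mathbf r\|_n=1,\qquad\sum_{j=1}^{k_1}\|D_j\mathbf r\|_n^2\ge b/256 .$$
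With $A^2=\Delta/122$, define on $\mathbb R^3$
$$f_{i,j}(w,s,\xi)=Ar_iw+As+\frac\nu2(s^2+\xi^2)+\nu\sigma_j\,\xi\,(w+s).$$
These costs are $1$-smooth, and $F=As+\frac\nu2(s^2+\xi^2)$. The left side of (1.2) equals $122A^2=\Delta$. Since $\nabla F$ is affine, $G_k\ge\|\nabla F(\bar x^k)\|^2$.

The local gradients are affine and $\mathbb E\mathbf e^k=0$, so the expected iterates follow deterministic gradient tracking:
$$\mathbb E\mathbf w^k=-\alpha AP_k\mathbf r,\qquad A+\nu\,\mathbb Es_i^k=A(1-\alpha\nu)^k.\tag{D.1}$$
For $k<k_1$ we have $(1-\alpha\nu)^{2k}\ge1/10$, and hence $\mathbb E[G_k]\ge A^2/10$. If $K>1220$, accuracy forces $\mathcal R>k_1$ and
$$\mathcal R\ge\frac{k_1A^2}{10\epsilon^2}\ge\frac{cK}\alpha.\tag{D.2}$$

If $q<4k_1$, then $\theta\le C/\alpha$. Since $\alpha\le60$ and $\alpha^2b\le\alpha^2a^2\le3600$, the lemma follows from (D.2).

Now let $q\ge4k_1$. For $1\le j\le q$, the $\xi$-coordinate of $\bar\eta^j$ is
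$$\bar\eta_\xi^j=\frac\nu{nB}\sum_{i,l}\sigma_{\tau_{i,l}^j}\big(w_i^j+s_i^j-w_i^{j-1}-s_i^{j-1}\big).$$
We condition on the past and then apply Jensen's inequality, (D.1), and $D_j\mathbf r\perp\mathbf 1$:
$$\mathbb E(\bar\eta_\xi^j)^2\ge\frac{2\nu^2\alpha^2A^2}{3nB}\Big(\|D_j\mathbf r\|_n^2+(1-\alpha\nu)^{2j-2}\Big).$$
Hence $\sum_{j\le k_1}\mathbb E(\bar\eta_\xi^j)^2\ge c\Delta(\alpha^2b+\alpha)/(nB)$.

Solving $\bar\xi^{k+1}=(1-\alpha\nu)\bar\xi^k-\alpha\bar e_\xi^k$ gives, for $k\le q$,
$$\nu\bar\xi^k=-\sum_{j<k}\big(1-(1-\alpha\nu)^{k-j}\big)\bar\eta_\xi^j .$$
The terms are uncorrelated. For $j\le k_1$ and $k\ge2k_1$, their coefficients are at least $1/2$. Thus $\mathbb E[G_k]\ge c\Delta(\alpha^2b+\alpha)/(nB)$ for each of the at least $q/2$ indices $k\in[2k_1,q]$. Accuracy then requires $\mathcal R\ge cK\theta(\alpha^2b+\alpha)$. Together with (D.2), this proves the lemma. ∎

## Appendix E. Proof of Theorem 3.5

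Smoothness gives $G_k\ge\frac12\|\nabla F(\bar x^k)\|^2$, so it suffices to bound the gradient at $\bar x^k$. In our construction, the error of the first inner loop carries the nodes over a ridge and onto a long, gentle slope.

### E.1. The instance

Let $\psi'(s)=-2\epsilon$ for $s\le\Delta/(16\epsilon)$. Beyond that point, let $\psi'$ rise with slope $1$ to zero and stay there. If every component contains the separate term $\psi(s)$, then
$$s_i^k=2\epsilon\alpha k\quad\text{and}\quad\|\nabla F(\bar x^k)\|\ge2\epsilon\qquad\text{for }k\le K/(32\alpha).\tag{E.1}$$
This range includes all $k\le q+1$. The term contributes $\Delta/8+6\epsilon^2\le3\Delta/4$ to (1.2).

We will choose universal constants $c_1$, $\kappa\le1/2$, and $\Gamma_0$, in that order. If $\Gamma<\Gamma_0$, the instance $f_{i,j}=\psi$ proves the theorem. Assume therefore that $\Gamma\ge\Gamma_0$.

Let $\mu$ attain $b$. Let $\mathbf r$ be a nonzero real or imaginary part of an eigenvector for $\mu$, scaled so that $\|\mathbf r\|_n=1$. By normality, $\|D_j\mathbf r\|_n=|D_j(\mu)|$. Put
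$$A=\frac{\sqrt\Delta}2,\qquad E=\kappa\alpha A\sqrt{\frac b{nB}},\qquad\ell=c_1\alpha qE,\qquad\Lambda=\frac{c_1E\ell}{16\epsilon}.$$
Condition (3.1) and Lemma 4.1 give $\alpha^2\theta\le1/16$, $\alpha^2b\le4$, and $\alpha\le d_\mu/8$. Together with $K\ge32\alpha q$, these imply
$$\alpha b\ge16\Gamma,\qquad\alpha q\ge\Gamma/4,\qquad qd_\mu\ge2\Gamma,\qquad E^2/\epsilon^2\ge8\kappa^2\Gamma.\tag{E.2}$$
All four quantities, and $\Lambda/\ell$, can therefore be made large through $\Gamma_0$.

Let $\phi$ be even with $\phi(0)=0$. On $[0,\infty)$, let $\phi'$ interpolate linearly between the points
$$(0,0),\quad(\ell/2,\ c_1E),\quad(\ell,\ -2\epsilon),\quad(\ell+\Lambda,\ -2\epsilon),\quad(2\ell+\Lambda,\ 0),$$
and vanish afterwards. For large $\Gamma_0$ we have $\epsilon\le c_1E/8$. Then $\phi\ge0$ everywhere, $|\phi'|\le c_1E$, and $\phi\ge c_1E\ell/8$ on $[\ell,\ell+\Lambda]$. Moreover, $\phi'$ has Lipschitz constant at most $4/(\alpha q)\le1/2$.

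With the signs $\sigma_j$ of Appendix D, define
$$f_{i,j}(w,s,\xi)=Ar_iw+\psi(s)+\phi(\xi)+\kappa\sigma_j\,\xi w .$$
These costs are $1$-smooth, $F=\psi(s)+\phi(\xi)$, and (1.2) holds. Lemma 4.2 and (E.2) give
$$X\le C\alpha^2b\Delta,\qquad U\le C\alpha^2\theta b\Delta\le CqE^2/\kappa^2.\tag{E.3}$$

### E.2. The accumulated error

As in Appendix D, $\mathbb E\mathbf w^k=-\alpha AP_k\mathbf r$. By (2.2) and (4.1), the fluctuation $\tilde{\mathbf w}^k=\mathbf w^k-\mathbb E\mathbf w^k$ satisfies
$$\tilde{\mathbf w}^k-\tilde{\mathbf w}^{k-1}=-\alpha\bar e_w^{k-1}\mathbf 1-\alpha\sum_j(D_{k-j}-D_{k-j^+})\boldsymbol\eta_w^j .$$
Since $\sum_j\mathbb E\|\boldsymbol\eta_w^j\|_n^2\le\kappa^2X/B$, orthogonality gives
$$\sum_k\mathbb E\|\tilde{\mathbf w}^k-\tilde{\mathbf w}^{k-1}\|_n^2\le(\alpha^2\theta+4\alpha^2\bar b)\kappa^2X\le\kappa^2X.\tag{E.4}$$

Split $\bar\eta_\xi^j=\pi^j+\rho^j$, where
$$\pi^j=-\frac{\kappa\alpha A}{nB}\sum_{i,l}\sigma_{\tau_{i,l}^j}(D_j\mathbf r)_i\quad\text{for }1\le j\le q,\qquad\pi^j=0\quad\text{otherwise}.$$
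The $\rho^j$ are martingale differences. By (E.2)–(E.4) and the last bound of Lemma 4.1(iii),
$$\sum_j\mathbb E(\rho^j)^2\le\frac{\kappa^2}{nB}\Big(\kappa^2X+\alpha^2A^2\sum_{j>q}|D_j(\mu)|^2\Big)\le CE^2\Big(\kappa^2+\frac1\Gamma\Big).\tag{E.5}$$
For $k\ge q+1$, (2.2) gives
$$\bar\xi^k=-\alpha Z-\alpha M_k-\frac\alpha n\sum_{t<k}\sum_i\phi'(\xi_i^t),\tag{E.6}$$
where
$$Z=\sum_{j=1}^q(q+1-j)\pi^j,\qquad M_k=\sum_{t<k}\ \sum_{j:\ j\le t<j^+}\rho^j .$$

We use three events.

*The main push.* The variable $Z$ is a sum of independent symmetric terms, each with kurtosis at most $3/2$. Hence $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. For large $\Gamma_0$ we have $q\ge2\lceil1/d_\mu\rceil$, and Lemma 4.1(iii) gives
$$q^2E^2/1536\le\mathbb EZ^2\le4q^2E^2.$$
The Paley–Zygmund inequality yields $\mathbb P(Z^2\ge\frac12\mathbb EZ^2)\ge1/12$. Fix $c_1=1/400$. With Chebyshev's inequality for the upper tail, we obtain for large $\Gamma_0$
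$$\mathbb P\big(6\ell\le\alpha|Z|\le\Lambda/4\big)\ge1/12-0.01 .$$

*The remaining noise.* At restarts, $M_k=\sum_{j<k}(j^+-j)\rho^j$ is a martingale with coefficients at most $q$. Between restarts, $M_k$ changes by at most $q$ times the largest absolute partial sum of the $\rho^j$ in that loop. Doob's inequality, applied to both parts, gives
$$\mathbb E\sup_kM_k^2\le16q^2\sum_j\mathbb E(\rho^j)^2 .$$
By (E.5), choosing $\kappa$ small and then $\Gamma_0$ large ensures that $\alpha\sup_k|M_k|\le\ell$ with probability at least $0.99$.

*The disagreement.* By (E.3) and Markov's inequality, the event $\sum_k\|\mathbf u^k\|_n^2\le q\ell^2$ fails with probability at most $C/(\kappa c_1\alpha q)^2$. This is at most $0.01$ for large $\Gamma_0$.

The three events hold together with probability at least $1/12-0.03>1/20$.

### E.3. The trajectory

We work on this intersection and assume $-\alpha Z\ge6\ell$; the other sign is symmetric. Since $\phi'(0)=0$, the terms $t\le q$ in the last sum of (E.6) contribute at most $\alpha qc_1E=\ell$ in absolute value.

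Whenever $\bar\xi^t\ge2\ell$, the fraction of nodes with $\xi_i^t<\ell$ is at most $\|\mathbf u^t\|_n^2/\ell^2$. Over all such times, these nodes contribute at most $\alpha c_1Eq=\ell$ to (E.6) in absolute value. At every other node, $\phi'\in[-2\epsilon,0]$. Induction on $k\ge q+1$ therefore gives
$$3\ell\le\bar\xi^k\le\Lambda/4+3\ell+2\epsilon\alpha k .$$
For large $\Gamma_0$ we have $3\ell\le\Lambda/4$. Thus $\bar\xi^k\in[\ell,\Lambda]$ and $|\phi'(\bar\xi^k)|=2\epsilon$ whenever
$$q+1\le k\le\frac\Lambda{4\epsilon\alpha}=\frac{c_1^2qE^2}{64\epsilon^2}=\frac{c_1^2\kappa^2}{256}\,K\alpha^2\theta b .$$
Together with (E.1), this proves the first claim. By (E.2), the displayed range contains $q+1$, so
$$F(\bar x^{q+1})-F(0)\ge\frac{c_1E\ell}8-\Delta=\Big(\frac{c_1^2\kappa^2\Gamma}{32}-1\Big)\Delta .$$
For large $\Gamma_0$ this proves the second claim. ∎
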